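# The Price of Preserving Relative Error under Inference-Time Constraints: A Square-Root Barrier for Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained classifier is often made to satisfy constraints by removing prohibited labels at inference time. A loss *preserves the relative error* if this never widens the gap between a model and the best possible model. This paper asks what that property costs. We show that, with four or more classes, a convex label-symmetric loss that preserves the relative error converts a relative error of $\epsilon$ into a classification guarantee no better than order $\sqrt\epsilon$. The result holds for every prediction rule and needs no smoothness or strict convexity. It makes the cross-entropy optimal among these losses up to an absolute constant. In contrast, a piecewise-linear convex loss that does not preserve the relative error gives the guarantee $2\epsilon$ under every constraint. Without symmetry, and with one score per label, convexity, preservation and a linear guarantee are compatible exactly when there are at most three classes. When more scores are allowed and prohibited labels are penalized alike, the one-versus-one hinge loss attains all three with the fewest scores per label.

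## 1. Introduction

The user of a classifier often knows that certain outputs must not be produced. The cheapest remedy is to delete those labels and choose among the rest, without retraining. Nishino et al. (2022) call this setting *inference time verification* (ITV). Since the constraints are unknown during training, any guarantee in ITV has to come from the choice of training loss.

Nishino et al. (2024) proposed a criterion for this choice: constraints should never increase the *relative error*, the excess loss over the best hypothesis. They showed that the softmax cross-entropy (CE) and one-versus-rest (OVR) losses pass this test. So does the pairwise comparison (PC) loss built from the zero-one, sigmoid or ramp loss. The PC hinge loss fails it.

A small relative error is useful because it bounds the excess classification error. For CE this bound has the order of the square root of the relative error, whereas consistent piecewise-linear convex losses give a linear bound (Frongillo & Waggoner, 2021). None of the examples above is at once convex, error preserving and equipped with a linear bound. Could a better-designed multi-class support vector machine have all three properties?

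This paper shows that it cannot. We first prove that, for $K\ge4$ classes, every convex symmetric loss that preserves the relative error has at best a square-root bound, with an explicit constant independent of $K$. We then show that this price is paid even if no constraint is ever imposed. Next we give a convex loss with a linear bound under all constraints. Thus, among convex symmetric losses that are consistent under constraints, linear ITV guarantees exist, and the preservation criterion rejects every loss that has one. Finally, we drop symmetry and count the scores needed to have all three properties. One score per label suffices only for $K\le3$. If prohibited labels are penalized alike, exactly $\lceil (K-1)/2\rceil$ scores per label are needed.

## 2. Related Work

The closest work is Nishino et al. (2024), which defines preservation and tests individual losses. It does not consider how the preserved quantity controls classification error. Our lower bounds use only a relaxation of condition (i) of their Theorem 4.3, which says that an optimal hypothesis remains optimal under constraints.

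Bounds on classification error in terms of surrogate error were developed by Zhang (2004) and Bartlett et al. (2006). Frongillo & Waggoner (2021) proved a square-root lower bound for locally strongly convex losses with locally Lipschitz gradients, and we share their device of perturbing a distribution across a decision boundary. Mao et al. (2024) proved square-root rates for several smooth families with positive second derivative. Bao & Takatsu (2025) proved a related barrier for probability estimation. For classification, convexity and smoothness alone impose no barrier (Cao et al., 2025; Mohri & Zhong, 2026). Our theorems replace all smoothness and curvature assumptions with preservation and symmetry, so they also cover piecewise-linear losses.

Ramaswamy & Agarwal (2016) bound the number of scores that a convex loss needs for consistency, and obtain quadratic bounds for some ranking problems. Such bounds cannot explain ours, since CE is consistent under every constraint with only $K$ scores.

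## 3. Preliminaries

**General notations** The labels are $[K]=\{1,\dots,K\}$ with $K\ge3$. Each label $y$ receives a score $h_y$ in a nonempty convex set $\Omega\subseteq\mathbb R^d$, and $\mathbf h=(h_1,\dots,h_K)$. The usual case is $d=1$. At an input $x$, the constraints leave a nonempty feasible set $S\subseteq[K]$.

We fix $x$ and write $p$ for the label distribution. Lower bounds for one input are lower bounds in general, and our upper bounds can be averaged over $x$. A *pair* is a two-element set of labels, and $p$ is *positive* if all its entries are.

**Loss functions** Nishino et al. (2024) evaluate the loss after overwriting prohibited scores with a constant $-M$. For CE they fix the probability of each prohibited label. To cover both conventions, we let a *loss* be any family of functions
$$\mathcal L^S:\Omega^K\times[K]\to[0,\infty)$$
such that $\mathcal L^S(\mathbf h,y)$ depends on $\mathbf h$ only through $(h_i)_{i\in S}$. The true label $y$ may be prohibited. We omit the superscript when $S=[K]$ and write $\mathcal L^S(\mathbf h)\in\mathbb R^K$ for the vector of losses.

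A loss is *convex* if every $\mathcal L^S(\cdot,y)$ is convex, and *polyhedral* if each is a maximum of finitely many affine functions. It is *symmetric* if $\mathcal L^{\pi S}(\pi\mathbf h,\pi(y))=\mathcal L^S(\mathbf h,y)$ for every permutation $\pi$, where $(\pi\mathbf h)_{\pi(i)}=h_i$. The CE, OVR, PC and margin losses are all symmetric.

### 3.1. Relative Error and Classification Error

The error, the optimal error and the relative error are
$$R^S_p(\mathbf h)=\langle p,\mathcal L^S(\mathbf h)\rangle,\qquad H^S(p)=\inf_{\mathbf h}R_p^S(\mathbf h),\qquad \Delta_p^S(\mathbf h)=R_p^S(\mathbf h)-H^S(p).$$

**Definition 3.1.** A loss *preserves the relative error* if $\Delta_p^S(\mathbf h)\le\Delta_p(\mathbf h)$ for all $p$, $S$ and $\mathbf h$. It *weakly preserves* the relative error if every positive $p$ has a *common minimizing sequence*: a sequence of score vectors along which $\Delta_p\to0$ and $\Delta_p^S\to0$ for every pair $S$.

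The first notion is that of Nishino et al. (2024). It implies the second, as does preservation up to any constant factor.

A *prediction rule* is any map $(\mathbf h,S)\mapsto\varphi(\mathbf h,S)\in S$. For $d=1$, the *argmax rule* picks a feasible label with the largest score. The excess classification error over the best feasible label is
$$\mathcal E_p^S(\mathbf h)=\max_{y\in S}p_y-p_{\varphi(\mathbf h,S)}.$$

**Definition 3.2.** A nondecreasing function $\zeta$ is a *rate* of a loss if, for some prediction rule,
$$\mathcal E_p^S(\mathbf h)\le\zeta\big(\Delta_p^S(\mathbf h)\big)\qquad\text{for all }p,\ S,\ \mathbf h.$$
The rate is *linear* if $\zeta(\epsilon)=C\epsilon$ for some $C>0$. The loss is *calibrated* if it has a rate with $\zeta(\epsilon)\to0$ as $\epsilon\to0$.

Up to additive constants, CE is $\mathcal L^S(\mathbf h,y)=\ln\sum_{i\in S}e^{h_i}-h_y$ for $y\in S$, and zero otherwise. By Pinsker's inequality it has the rate $\sqrt{2\epsilon}$.

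## 4. Preservation Forces Square-Root Rates

We examine **how good a rate a convex loss can have if it preserves the relative error**. The idea is as follows. A linear rate forces the optimal loss values for a pair of labels to jump when their probabilities cross. We show that these jumps are almost additive along a chain of probabilities. A fine chain cannot contain a large jump at every step.

### 4.1. Losses near Their Minimizers

The first lemma says that a convex loss is almost affine on nearly optimal scores.

**Lemma 4.1.** *Let the loss be convex and let $p$ be positive. Suppose that finitely many $\mathbf g^k,\mathbf h^k\in\Omega^K$ and $\theta_k\in\mathbb R$ satisfy $\sum_k\theta_k(g_i^k-h_i^k)=0$ for every $i\in S$. Then, for every $y$,*
$$\Big|\sum_k\theta_k\big(\mathcal L^S(\mathbf g^k,y)-\mathcal L^S(\mathbf h^k,y)\big)\Big|\le\frac1{p_y}\sum_k|\theta_k|\max\big\{\Delta_p^S(\mathbf g^k),\Delta_p^S(\mathbf h^k)\big\}.$$

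*Proof.* After exchanging $\mathbf g^k$ with $\mathbf h^k$ where necessary and rescaling, we may assume that $\theta$ is a probability vector. Let $\bar{\mathbf g}=\sum_k\theta_k\mathbf g^k$. The gaps
$$J_y=\sum_k\theta_k\mathcal L^S(\mathbf g^k,y)-\mathcal L^S(\bar{\mathbf g},y)$$
are nonnegative by convexity, and $\sum_yp_yJ_y\le\sum_k\theta_k\Delta_p^S(\mathbf g^k)$. Hence $J_y$ lies between zero and the claimed bound. The same holds for the gaps $J'_y$ of the $\mathbf h^k$. The two averages agree on $S$, so the left side of the claim equals $|J_y-J_y'|$. □

The second lemma is a standard envelope argument. We extend $H^S$ to $(0,\infty)^K$ by the same formula. It is concave, continuous and positively homogeneous there.

**Lemma 4.2.** *Let $p^n\to p$ with $p$ positive, and let $\Delta^S_{p^n}(\mathbf h^n)\to0$. Then the vectors $\mathcal L^S(\mathbf h^n)$ are bounded and $\Delta_p^S(\mathbf h^n)\to0$. If $H^S$ has a two-sided derivative at $p$ in direction $v$, it equals $\langle v,\lambda\rangle$ for every limit point $\lambda$ of these vectors.*

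*Proof.* The vectors are nonnegative and $\langle p^n,\mathcal L^S(\mathbf h^n)\rangle\to H^S(p)$, which gives the first two claims. The function $q\mapsto\langle q,\lambda\rangle-H^S(q)$ is nonnegative and vanishes at $p$, which gives the third. □

We also use the fact that a concave function is differentiable almost everywhere in the interior of its domain (Rockafellar, 1970, Theorem 25.5).

### 4.2. Classification with Constraints

For a symmetric loss there are functions $a,b$ on $\Omega^2$, with $b(u,v)=b(v,u)$, such that
$$\mathcal L^{\{i,j\}}(\mathbf h,i)=a(h_i,h_j),\qquad \mathcal L^{\{i,j\}}(\mathbf h,y)=b(h_i,h_j)\quad(y\ne i,j).$$
Thus $R_p^{\{i,j\}}(\mathbf h)=\Lambda(h_i,h_j;p_i,p_j)$, where
$$\Lambda(u,v;s,t)=s\,a(u,v)+t\,a(v,u)+(1-s-t)\,b(u,v).$$
The function $G(s,t)=\inf_{u,v}\Lambda(u,v;s,t)$ is concave, symmetric and bounded. Fix any $B>0$ with $G\le B$. This number measures the scale of the loss, and for CE we can take $B=\ln2$.

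At an interior point where $G$ is differentiable, put $P=\partial_sG$, $Q=\partial_tG$ and $D=Q-P$. By Lemma 4.2, along any sequence minimizing $\Lambda(\cdot,\cdot\,;s,t)$,
$$a(u,v)-b(u,v)\to P(s,t),\qquad a(v,u)-b(u,v)\to Q(s,t).\tag{1}$$
Along the same sequence, the relative error under the exchanged probabilities therefore satisfies
$$\Lambda(u,v;t,s)-G(t,s)\to(s-t)\,D(s,t).\tag{2}$$
In particular $D(s,t)\ge0$ for $s>t$. Let $I=[0.28,\,0.33]$.

**Lemma 4.3.** *Let $K\ge4$, and let a convex symmetric loss weakly preserve the relative error. There is $\delta_0\in(0.04,0.05]$ with the following property. For every $n\ge0$ there are $s,t\in I$ with $s-t=\delta_n:=2^{-n}\delta_0$ such that $G$ is differentiable at $(s,t)$ and $D(s,t)<200B\delta_n$.*

*Proof.* Choose $\alpha,\beta\in I$ with $\delta_0:=\beta-\alpha>0.04$ such that $G$ is differentiable at $(\alpha+x\delta_0,\alpha+x'\delta_0)$ for all distinct dyadic $x,x'\in[0,1]$. This is possible because each of these countably many points is an invertible linear function of $(\alpha,\beta)$.

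On $I^2$ the weights $s$, $t$ and $1-s-t$ exceed $1/4$. Hence the limit points of $a(u,v)$, $a(v,u)$ and $b(u,v)$ in (1) lie in $[0,4B]$, and $|P|,|Q|,|D|\le4B$.

For a given $n$, write $\delta=\delta_n$ and $t_k=\alpha+k\delta$. Let $P_k,Q_k,D_k$ be the values of $P,Q,D$ at $(t_{k+1},t_k)$, and put
$$V_n=\sum_{k=0}^{2^n-1}D_k.$$
We will show that $V_n\le8B$. Then some $D_k$ is at most $8B2^{-n}<200B\delta_n$, as required.

Let $n\ge1$ and $1\le k<2^n$, and put $D'_k=D(t_{k+1},t_{k-1})$. Since $K\ge4$ and $3t_k<1$, there is a positive $p$ with
$$(p_1,p_2,p_3)=(t_{k+1},t_k,t_{k-1}).$$
Let $\mathbf h$ run through a common minimizing sequence for $p$. Define $\rho(u,v)=\Lambda(u,v;t_k,t_k)-G(t_k,t_k)$, which is nonnegative and symmetric. By (1),
$$\begin{aligned}
\rho(h_1,h_2)&\to G(t_{k+1},t_k)-G(t_k,t_k)-\delta P_k,\\
\rho(h_2,h_3)&\to G(t_k,t_{k-1})-G(t_k,t_k)+\delta Q_{k-1},\\
\rho(h_1,h_3)&\to G(t_{k+1},t_{k-1})-G(t_k,t_k)+\delta D'_k.
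\end{aligned}$$
Because $G$ is concave and symmetric, the first two limits sum to at most $\delta(Q_{k-1}-P_k)$, and the third is at most $\delta D_k'$. In particular $Q_{k-1}-P_k\ge0$.

The three points $(h_1,h_2),(h_2,h_3),(h_3,h_1)$ have the same sum as their reversals. Apply Lemma 4.1 to these two triples, with $S=\{1,2\}$, $y=1$, unit coefficients, and a positive distribution that gives labels 1 and 2 probability $t_k$ each. In the limit we obtain
$$D_k+D_{k-1}-D'_k\le4\delta\,(D'_k+Q_{k-1}-P_k).\tag{3}$$

Sum (3) over odd $k$. The terms $D_k+D_{k-1}$ add up to $V_n$, and the terms $D_k'$ add up to $V_{n-1}$. Moreover,
$$\sum_{k\text{ odd}}(Q_{k-1}-P_k)\le\sum_{k=1}^{2^n-1}(Q_{k-1}-P_k)=V_n+P_0-Q_{2^n-1}\le V_n+8B.$$
With $W_n=V_n+4B$, this gives
$$W_n\le\frac{1+4\delta_n}{1-4\delta_n}\,W_{n-1}.$$
For $x,x'\ge0$ with $x+x'<1$ we have $\frac{1+x}{1-x}\cdot\frac{1+x'}{1-x'}\le\frac{1+x+x'}{1-x-x'}$. Since $\sum_{n\ge1}4\delta_n\le1/5$ and $W_0\le8B$, it follows that $W_n\le\frac32W_0\le12B$. Hence $V_n\le8B$. □

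The summation over dyadic scales follows the proof of the sewing lemma (Feyel & de La Pradelle, 2006). We can now prove the barrier.

**Theorem 4.4.** *Let $K\ge4$, and let $d$ and $\Omega$ be arbitrary. If a convex symmetric loss weakly preserves the relative error, then each of its rates satisfies*
$$\zeta(\epsilon)\ge\frac1{30}\sqrt{\epsilon/B}\qquad\text{for }0<\epsilon\le B/3.$$

*Proof.* Take $s,t$ from Lemma 4.3. Let $p$ be positive with $(p_1,p_2)=(s,t)$, and obtain $p'$ by exchanging these two entries. By (2), some $\mathbf h$ has
$$\Delta_p^{\{1,2\}}(\mathbf h)\le225B\delta_n^2\qquad\text{and}\qquad\Delta_{p'}^{\{1,2\}}(\mathbf h)\le225B\delta_n^2.$$
Whichever label the rule returns for $(\mathbf h,\{1,2\})$, its excess classification error is $\delta_n$ under one of $p,p'$. Thus $\zeta(225B\delta_n^2)\ge\delta_n$ for every $n$.

Take the least $n$ with $225B\delta_n^2\le\epsilon$. Since $225\delta_0^2>1/3$, we have $n\ge1$, and so $900B\delta_n^2>\epsilon$. Therefore $\zeta(\epsilon)\ge\delta_n>\frac1{30}\sqrt{\epsilon/B}$. □

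The rate of CE is less than $1.2\sqrt{\epsilon/B}$. At equal scale, no loss covered by the theorem improves on CE by more than a factor of 36 in this range, whatever the numbers of classes and scores.

### 4.3. Classification without Constraints

Theorem 4.4 concerns bounds that pass through the constrained relative error. One might hope to do better by bounding the classification error directly by $\Delta_p$. With one real score per label this also fails, even for $S=[K]$.

**Theorem 4.5.** *Let $K\ge4$ and $\Omega=\mathbb R$. Let a convex, symmetric and calibrated loss weakly preserve the relative error. Fix a prediction rule and a set $S$ with $|S|\ge2$. If $\xi$ is nondecreasing and $\mathcal E_p^S(\mathbf h)\le\xi(\Delta_p(\mathbf h))$ for all $p$ and $\mathbf h$, then there is $\kappa>0$ such that $\xi(\epsilon)\ge\kappa\sqrt\epsilon$ for all sufficiently small $\epsilon$.*

*Proof.* We first show that the pair losses control score differences: there is $C_1$ such that
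$$|u-v|\le C_1\Big(|a(u,v)-a(v,u)|+\Lambda(u,v;m,m)-G(m,m)\Big)\tag{4}$$
for all $u,v\in\mathbb R$ and $m\in I$.

On the diagonal, $\Lambda(w,w;2m,0)=\Lambda(w,w;0,2m)=\Lambda(w,w;m,m)$. By convexity and symmetry, the infimum of this quantity over $w$ is $G(m,m)$. If $G(2m,0)\ge G(m,m)$, a single score vector would be arbitrarily close to optimal for both $(2m,0)$ and $(0,2m)$, contradicting calibration. Hence $G(2m,0)<G(m,m)$.

By continuity and compactness, there are $\gamma>0$ and finitely many points such that, for each $m\in I$, one of them satisfies
$$\Lambda(u^*,v^*;2m,0)\le G(m,m)-\gamma.$$
This point has $u^*\ne v^*$. Since (4) is symmetric in $u,v$, we may assume $(u-v)(u^*-v^*)\le0$. For $\theta=|u-v|/|u^*-v^*|$, the point $\big((u,v)+\theta(u^*,v^*)\big)/(1+\theta)$ is diagonal. Convexity gives
$$(1+\theta)G(m,m)\le\Lambda(u,v;2m,0)+\theta\big(G(m,m)-\gamma\big).$$
Substituting $\Lambda(u,v;2m,0)=\Lambda(u,v;m,m)+m\big(a(u,v)-a(v,u)\big)$ proves (4).

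Next, relabel so that $1,2\in S$, and take $s,t$ from Lemma 4.3. Let $p=(s,t,r,\dots,r)$ with $r=(1-s-t)/(K-2)$, so that $1/(3K)\le r\le0.22$. Take $\mathbf h$ sufficiently far along a common minimizing sequence for $p$, with $\Delta_p(\mathbf h)\le\delta_n^2$. The constants below do not depend on $n$.

For $m=(s+t)/2$, the expression in parentheses in (4), evaluated at $(h_1,h_2)$, has limit at most $(1+\delta_n/2)D(s,t)$. Also, every pair loss of $\mathbf h$ is eventually at most $3K(B+1)$. Hence (4) gives
$$|h_1-h_2|\le C_2\delta_n,\qquad |h_i-h_j|\le C_2\quad\text{for all }i,j.\tag{5}$$

We now bound $F=\sum_y\mathcal L(\cdot,y)$ near $\mathbf h$. Let $w$ be the mean of the scores. By symmetry and convexity,
$$F(w\mathbf 1)\le F(\mathbf h)\le C_3:=3K\big(F(\mathbf 0)+1\big).$$
The set $Z=\{z:F(z\mathbf 1)\le C_3\}$ is an interval containing $0$ and $w$. A finite convex function that is bounded above on a ray is nonincreasing in that direction from every point (Rockafellar, 1970, Theorem 8.6). So on each unbounded half of $Z$ we have $F(z\mathbf 1+\mathbf x)\le F(\mathbf x)$ for all $\mathbf x$. On each bounded half we use continuity. Together with (5), this yields a constant $C_4$ such that $F\le C_4$ within maximum-norm distance 1 of $\mathbf h$.

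Let $\mathbf h'$ and $p'$ be obtained by exchanging the first two entries. For large $n$ we have $\|\mathbf h'-\mathbf h\|_\infty=|h_1-h_2|\le1$. Convexity along the ray from $\mathbf h$ through $\mathbf h'$ gives
$$\mathcal L(\mathbf h,2)-\mathcal L(\mathbf h,1)=\mathcal L(\mathbf h',1)-\mathcal L(\mathbf h,1)\le C_4|h_1-h_2|.$$
Consequently,
$$\Delta_{p'}(\mathbf h)=\Delta_p(\mathbf h)+\delta_n\big(\mathcal L(\mathbf h,2)-\mathcal L(\mathbf h,1)\big)\le(1+C_2C_4)\,\delta_n^2.$$
Every label has excess classification error at least $\delta_n$ under one of $p,p'$. Thus $\xi\big((1+C_2C_4)\delta_n^2\big)\ge\delta_n$ for all large $n$, and monotonicity finishes the proof as before. □

## 5. Losses that Attain Linear Rates

### 5.1. Giving Up Preservation

Constraints do not themselves force a square root. For $\Omega=\mathbb R$, define the *rank loss* by
$$\mathcal L^S(\mathbf h,y)=\max_{\emptyset\ne T\subseteq S}\Big\{\frac1{|T|}\sum_{i\in T}h_i+\frac{|T|-1}2\Big\}-h_y\qquad(y\in S),$$
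and by zero for $y\notin S$. It results from applying a known convexification (Duchi et al., 2018; Finocchiaro et al., 2024) to the zero-one PC loss.

**Proposition 5.1.** *The rank loss is symmetric and polyhedral. With the argmax rule, $\mathcal E_p^S(\mathbf h)\le2\min\{\Delta_p(\mathbf h),\Delta_p^S(\mathbf h)\}$ for all $p$, $S$ and $\mathbf h$.*

*Proof.* For $T\subseteq S$ let $U(T)=\sum_{y\in T}\mathcal L^S(\mathbf h,y)$. By definition $U(T)\ge\binom{|T|}2$. Let $T_\theta=\{y\in S:p_y>\theta\}$. The scores $0,-1,-2,\dots$, assigned to $S$ in decreasing order of probability, give equality for every $T_\theta$. Hence
$$\Delta_p^S(\mathbf h)=\int_0^1\Big[U(T_\theta)-\binom{|T_\theta|}2\Big]\,d\theta.$$
Suppose that $i,j\in S$, $p_i>p_j$ and $h_j\ge h_i$. For $\theta\in[p_j,p_i)$, the set $T=T_\theta$ contains $i$ but not $j$, and
$$2U(T)\ge U(T\cup\{j\})+U(T\setminus\{i\})\ge2\binom{|T|}2+1.$$
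Thus $\Delta_p^S(\mathbf h)\ge(p_i-p_j)/2$, and the same argument applies with $[K]$ in place of $S$. Take $i$ to be the best feasible label and $j$ the predicted one. □

The rank loss indeed fails to preserve the relative error. For positive decreasing $p$ and $\mathbf h=(0,-1,-2,\dots)$, we have $\Delta_p(\mathbf h)=0$ but $\Delta_p^{\{1,3\}}(\mathbf h)=p_3$.

### 5.2. Giving Up Symmetry

Say that a loss *penalizes prohibited labels alike* if $\mathcal L^S(\mathbf h,y)$ is the same for all $y\notin S$. Every symmetric loss does. The classical one-versus-one reduction (see Hastie & Tibshirani, 1998; Beygelzimer et al., 2009) gives another example.

**Proposition 5.2.** *If $K\le2d+1$, there is a polyhedral loss on $\Omega=\mathbb R^d$ that preserves the relative error, penalizes prohibited labels alike, and has the rate $\zeta(\epsilon)=\epsilon$.*

*Proof.* If $j-i\equiv k\pmod{2d+1}$ with $1\le k\le d$, let $x_{ij}$ be the $k$th coordinate of $h_i$, and let $x_{ji}=-x_{ij}$. Each pair thus has its own coordinate. Put
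$$\mathcal L^S(\mathbf h,y)=\sum_{j\in S\setminus\{y\}}(1-x_{yj})_+\quad(y\in S),$$
and zero otherwise. Then
$$\Delta_p^S(\mathbf h)=\sum_{\{i,j\}\subseteq S}\Big[p_i(1-x_{ij})_++p_j(1+x_{ij})_+-2\min\{p_i,p_j\}\Big].$$
The terms are nonnegative, so the relative error is preserved.

Orient each pair as $i\to j$ with $x_{ij}\ge0$. Its term is then at least $p_j-p_i$. The resulting tournament on $S$ has a directed Hamiltonian path, and we predict its first label. Summing along the path up to the best label gives $\mathcal E_p^S\le\Delta_p^S$. □

The next theorem shows that many scores are necessary.

**Theorem 5.3.** *Suppose that a convex loss with $d$ scores per label weakly preserves the relative error and has a linear rate. Then $K\le d(2d+1)$. If the loss also penalizes prohibited labels alike, then $K\le2d+1$.*

*Proof.* Let the rate be $C\epsilon$, and let $\bar p$ be the uniform distribution. The letters $e,f$ denote pairs. For $f=\{k,l\}$ with $k<l$, let $\chi_f\in\mathbb R^K$ have entry $1$ at $k$, entry $-1$ at $l$, and zeros elsewhere.

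We first measure how the losses jump when $p_k$ and $p_l$ cross. Fix $f$. Choose a positive distribution $p$ in the hyperplane $\chi_f^\perp$ at which the restrictions of all $H^e$ to that hyperplane are differentiable. By concavity and homogeneity, such $p$ exist arbitrarily close to $\bar p$.

For small $\eta>0$, put $p^\pm=p\pm\eta\chi_f$. Weak preservation gives $\mathbf h^\pm$ with $\Delta^e_{p^\pm}(\mathbf h^\pm)\le\eta^2$ for all $e$. By Lemma 4.2, every limit point of $\mathcal L^e(\mathbf h^-)-\mathcal L^e(\mathbf h^+)$ as $\eta\to0$ is orthogonal to $\chi_f^\perp$. It is therefore a multiple of $\chi_f$.

For $e=f$ the multiple is at least $1/(2C)$. Indeed, for small $\eta$ the rate forces $\varphi(\mathbf h^+,f)=k$, which has excess error $2\eta$ under $p^-$. Hence
$$\frac{2\eta}C\le\Delta^f_{p^-}(\mathbf h^+)\le R^f_{p^-}(\mathbf h^+)-R^f_{p^-}(\mathbf h^-)+\eta^2\le2\eta\big\langle\chi_f,\mathcal L^f(\mathbf h^-)-\mathcal L^f(\mathbf h^+)\big\rangle+2\eta^2.$$

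Now let $p\to\bar p$, take $\eta$ small enough at each stage, and pass to a subsequence using Lemma 4.2. We obtain sequences $\mathbf h^{f,\pm}$, whose index we suppress, such that for all $e$,
$$\Delta^e_{\bar p}(\mathbf h^{f,\pm})\to0,\qquad\mathcal L^e(\mathbf h^{f,-})-\mathcal L^e(\mathbf h^{f,+})\to w_{ef}\chi_f,\qquad w_{ff}>0.\tag{6}$$

We next bound the rank of these jumps. Let $J_e$ be the matrix with one column $w_{ef}\chi_f$ for each pair $f\subseteq[K]$. Let $J_S$ be the vertical stack of the $J_e$ over pairs $e\subseteq S$. We claim that
$$\operatorname{rank}J_S\le d\,|S|.\tag{7}$$
Otherwise $J_S$ is injective on a subspace of dimension $d|S|+1$. At each index of the sequences, this subspace contains a unit vector $\theta$ satisfying the $d|S|$ linear equations
$$\sum_f\theta_f\big(h_i^{f,-}-h_i^{f,+}\big)=0\qquad(i\in S).$$
Apply Lemma 4.1 at $\bar p$ to each pair $e\subseteq S$. By (6), any limit point of these unit vectors lies in the kernel of $J_S$, a contradiction.

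Suppose that prohibited labels are penalized alike and $K\ge4$. The entries of $w_{ef}\chi_f$ outside $e$ are then all equal. For $f\ne e$, the entries of $\chi_f$ outside $e$ are not all equal, so $w_{ef}=0$. Hence $J_{[K]}$ has rank $\binom K2$, and (7) gives $K\le2d+1$. For $K=3$ this inequality is automatic.

In general, let $\Gamma_e$ be the graph with edge set $\{f:w_{ef}\ne0\}$. It contains $e$. The vectors $\chi_f$ of a connected graph on $m$ vertices span $m-1$ dimensions. So (7) with $S=e$ shows that each component of $\Gamma_e$ has at most $2d+1$ vertices.

Enumerate the pairs as $e_1,e_2,\dots$, and let $A_j$ consist of the edges of $\Gamma_{e_j}$ that occur in no earlier graph. The components of the $A_j$ partition the edges of the complete graph. Let their numbers of vertices be $m_1,m_2,\dots$, each at most $2d+1$. Since $J_{e_j}$ vanishes on the columns in $A_{j'}$ for $j'>j$, the matrix $J_{[K]}$ is block triangular. Thus $\sum_i(m_i-1)\le\operatorname{rank}J_{[K]}\le dK$, and
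$$\binom K2\le\sum_i\binom{m_i}2\le\frac{2d+1}2\,dK.$$
This says $K-1\le d(2d+1)$. In case of equality, every component is a complete graph on $2d+1$ vertices. Then $2d$ divides the degree $K-1=d(2d+1)$, which is false. Hence $K\le d(2d+1)$. □

A polyhedral loss on a Euclidean space that is consistent for a finite target problem has a linear excess error bound (Frongillo & Waggoner, 2021, Theorem 1). Applying this to each $S$ and taking $d=1$ gives the following.

**Corollary 5.4.** *For $K\ge4$ and $\Omega=\mathbb R$, no calibrated polyhedral loss preserves the relative error, even up to a constant factor.*

### 5.3. Three Classes

With three classes, symmetry need not be given up. The reason is that a sum-to-zero convention lets two scores determine the third.

**Proposition 5.5.** *For $K=3$ and $\Omega=\mathbb R$, there is a symmetric polyhedral loss that preserves the relative error and has the rate $2\epsilon$ with the argmax rule.*

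*Proof.* For a pair $S$, let $\mathbf x\in\mathbb R^3$ agree with $\mathbf h$ on $S$ and have sum zero. Put $N=\sum_i(|x_i|-1)_+$ and
$$\mathcal L^S(\mathbf h,y)=1-x_y+N.$$
Let $\mathcal L$ be the sum of the three pair losses, and let the loss be zero when $|S|=1$.

Assume $p_1\ge p_2\ge p_3$, and let $\mathbf g=(1,0,-1)$. For a pair $S$,
$$\begin{aligned}R_p^S(\mathbf h)-R_p^S(\mathbf g)&=(p_1-p_2)(1-x_1)+(p_2-p_3)(1+x_3)+N\\&\ge(p_1-p_2)(1-x_1+N)+(p_2-p_3)(1+x_3+N)\ \ge\ 0.\end{aligned}$$
So $\mathbf g$ is optimal for all three pairs. Hence $\Delta_p$ is the sum of their relative errors, and the relative error is preserved.

If $x_1\le x_j$ for some $j\ne1$, the remaining coordinate is at most $-2x_1$. Then
$$1-x_1+N\ge1-x_1+(2x_1-1)_+\ge\tfrac12.$$
Similarly, $x_3\ge x_i$ for some $i\ne3$ implies $1+x_3+N\ge\frac12$. Therefore $i<j$ and $h_i\le h_j$ imply $\Delta_p(\mathbf h)\ge\Delta_p^{\{i,j\}}(\mathbf h)\ge(p_i-p_j)/2$, which gives the rate. □

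## 6. Discussion

**Necessity of the assumptions** No hypothesis of Theorem 4.4 can be dropped. Propositions 5.1, 5.2 and 5.5 give linear rates without preservation, without symmetry, and with $K=3$, respectively. For convexity, consider the zero-one PC loss, which preserves the relative error (Nishino et al., 2024, Proposition 4.6). Each misordered feasible pair contributes at least its probability gap to $\Delta_p^S$, so this loss has the rate $\epsilon$. Calibration is needed in Corollary 5.4, because the OVR hinge loss is polyhedral and preserves the relative error.

**Overwriting scores with a constant** The constructions of Propositions 5.2 and 5.5 do not depend on the freedom to choose each $\mathcal L^S$ separately. Both have optimal scores in $[-1,1]^d$, so we may take this cube as $\Omega$. Let $M\ge3$, let $A$ bound all the losses on $[-M,M]^{dK}$, and define the single polyhedral function
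$$\tilde{\mathcal L}(\mathbf h,y)=\max_{T\ne\emptyset}\Big\{\mathcal L^T(\mathbf h,y)-A\sum_{i\notin T}(h_{i,1}+2)\Big\}.$$
The quantity $h_{i,1}+2$ is at least $1$ for a score in $\Omega$, and at most $-1$ for a score overwritten with $-M$. When the scores outside $S$ are overwritten, the maximum is therefore attained at $T=S$ and equals $\mathcal L^S$ plus a constant. So both constructions can be realized by the original overwriting rule.

**Limitations** The bounds concern the worst-case conversion of relative error into classification error. They are not sample complexity bounds, and they do not exclude better conversions under low-noise assumptions. Without symmetry we exclude linear rates, but not all rates better than the square root. For losses that distinguish among prohibited labels, the largest number of classes that $d$ scores per label can serve lies between $2d+1$ and $d(2d+1)$. These bounds agree for $d=1$, and we leave the gap open for $d\ge2$.

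## 7. Conclusion

For convex symmetric losses with at least four classes, preserving the relative error forces a square-root classification guarantee, and CE attains the best such guarantee up to an absolute constant. A convex loss with a linear guarantee must either give up preservation or use more scores and give up symmetry, as one-versus-one does. When the aim is a small classification error under future constraints, failure to preserve the relative error is therefore not in itself a reason to reject a loss.
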